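# A Short Proof of the Improved Upper Bound for Quantum Convex-Body Volume Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang recently proved that $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ quantum membership queries suffice to estimate the volume of a convex body $K\subset\mathbb R^d$ to relative error $\varepsilon$. We give a short proof of this theorem. We extend each annealing density beyond $K$ so that its logarithm is concave and Lipschitz. The square root of the extended density spans the kernel of a Gaussian difference operator, which is bounded by convexity and has a singular-value gap by the Poincaré inequality. This gives projectors that are accurate on every input. It removes the lattice walk, the conductance analysis and the input-dependent error bounds of the original proof.

## 1 Introduction

Volume estimation is the standard test problem for sampling in high dimension. The input is a membership oracle for a convex body $K\subset\mathbb R^d$, together with balls $B(x_0,r)\subseteq K\subseteq B(x_0,R)$. The goal is to find $\operatorname{vol}(K)$ within a factor $1\pm\varepsilon$, with probability $2/3$, using few queries.

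Dyer, Frieze and Kannan [DFK91] showed that polynomially many classical queries suffice. Later work brought the number down to $\widetilde O(d^{7/2}+d^3/\varepsilon^2)$ [CV18, JLLV26]. Quantum algorithms were given in [CCH+23, CH23, CAG26], the last with $\widetilde O(d^{7/2}+d^{7/4}/\varepsilon)$ queries. Zhang [Zha26a] obtained $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$.

Much of the work in [CAG26] and [Zha26a] is caused by the boundary of $K$, where random walks slow down. The first paper amortizes this cost. The second builds a multiscale walk, bounds its mixing time from warm starts, and shows that the states arising in the algorithm have little weight on its slow eigenvectors. This suggests a question:

> *Can the same query bound be derived from an ordinary spectral gap, with no analysis of mixing near the boundary?*

### 1.1 Main result

We show that it can. Let $\psi_d$ be the infimum of the Cheeger constants of isotropic log-concave distributions on $\mathbb R^d$.

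**Theorem 1.1** (Informal version of Theorem 6.1). *A quantum algorithm estimates $\operatorname{vol}(K)$ to relative error $\varepsilon$ with*
$$\widetilde O\Big(\frac{d^{5/2}}{\psi_d}+\frac{d^{3/2}}{\psi_d\,\varepsilon}\Big)$$
*membership queries and polynomially many other operations.*

This is the main theorem of [Zha26a], and our contribution is the proof. The separate lower bound in that paper is not treated here. We use only the definition of $\psi_d$. The bound $\psi_d^{-1}=O(\sqrt{\log d})$ of [Kla23], or the recent dimension-free bound of [BKL26], then removes $\psi_d$ from the statement.

### 1.2 Technical overview

**The algorithm.** We cool the laws $\nu_\lambda\propto e^{-\lambda\|x\|_1}\mathbf 1_K$ in $\widetilde O(\sqrt d)$ stages, from nearly a product law to nearly the uniform law. We keep two banks of $\widetilde O(d)$ copies of the qsample $\sqrt{\nu_\lambda}$. Each bank supplies, without being measured, the mean and covariance needed to advance the other. The logarithms of the ratios of normalization constants are added up in a single phase register.

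**Projectors from a difference operator.** Each step needs the projector onto a qsample. Let $p\propto e^{-f}$ be a density on all of $\mathbb R^d$, let $\gamma$ be a Gaussian density, and consider
$$L:\ u(x)\sqrt{p(x)}\ \longmapsto\ \big(u(x)-u(y)\big)\sqrt{p(x)\gamma(y-x)}.$$
Its kernel is spanned by $\sqrt p$. Smoothing $u$ by $\gamma$ and applying the Poincaré inequality bounds its other singular values from below.

The only obstacle to implementing $L$ is the weight $e^{(f(y)-f(x))/2}$, which is unbounded. But if $f$ is convex and Lipschitz, then from *every* point $y$ a Gaussian step is very unlikely to decrease $f$ by much. So the weight can be capped, with negligible error in operator norm.

To apply this to $\nu_\lambda$, we replace the constraint $x\in K$ by a penalty on the gauge of $K$. In isotropic position the resulting potential is $O(d)$-Lipschitz, and at least half of the mass stays in $K$. A projector then costs $\widetilde O(d/\psi_d)$ queries.

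**Estimating the product.** Let $Z,Z'$ be consecutive normalization constants. A truncated binomial series gives a bounded function of logarithmically many samples whose mean is very nearly $(Z'/Z)^{i\tau}$. Placing it between two projectors produces this phase.

**Total query complexity.** Each stage uses $\widetilde O(d+1/\varepsilon)$ projectors. Multiplying by the number of stages and the cost of a projector gives Theorem 1.1.

**Comparison with previous works.** The outline of the algorithm is Zhang's. In particular, it is his idea to use coherent covariance estimates to implement an operator that does not depend on them, building on the interlaced rounding of [CCH+23]. The single phase register is also his. We use no result of [Zha26a] or its companion [Zha26b], and we replace the components as follows.

| Component | [Zha26a] | This paper |
|---|---|---|
| Annealing laws | Pencil body; first state by counting lattice points in a cone | Laws on $K$; first state is a product |
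| Geometry | Lattice Metropolis walk, $s$-conductance, an isoperimetric theorem from [Zha26b] | Lemmas 3.1, 3.2 and 5.1 |
| Projectors | Accurate on inputs with bounded fourth-moment norm | Accurate in operator norm |
| Ratios | Pilot estimates, bridge sampling, Hamiltonian simulation | Lemma 4.1 |
| Errors | Two-level hybrid argument that tracks fourth moments | Triangle inequality |

### 1.3 Related work

**Classical sampling.** Our cooling schedule is of the kind introduced by Lovász and Vempala [LV06]. Gauge penalties go back to Applegate and Kannan [AK91]; see also [BST14]. That Lipschitz potentials allow Gaussian steps of dimension-free size is known from the proximal sampler [GLL22, FYC23].

The smoothing argument in Lemma 3.2 is in the spirit of Ledoux [Led94], and [Dir26] uses smoothing kernels to bound the gaps of Metropolis chains. Kook and Vempala [KV26] bound the gap of hit-and-run for uniform laws by a different method. Taylor-series estimators like the one in Lemma 4.1 are classical; see [CCS24].

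**Quantum algorithms.** Leng, Ding, Chen and Lin [LDCL26] prepare qsamples of smooth densities by transforming the singular values of a first-order differential operator. Our $L$ is a bounded analogue that needs only values of $f$. A different coherent method for summing logarithms of partition-function ratios appears in [WSS26].

**Roadmap.** Section 2 fixes the model and collects standard facts. Section 3 constructs the projectors, and Section 4 uses them to advance qsamples and produce phases. Section 5 gives the extension and the preconditioning. Section 6 proves the main theorem.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, and $|x|_A=(x^\top A^{-1}x)^{1/2}$ for positive definite $A$. The qsample of a density $p$ is $|p\rangle=\sqrt p\in L^2(\mathbb R^d)$, and $\Pi_p=|p\rangle\langle p|$. Operators are measured in operator norm.

The oracle answers exactly at dyadic points and can be queried in superposition. After a dyadic translation and scaling, we assume $B(0,1)\subseteq K\subseteq B(0,\kappa)$ with $\kappa=O(R/r)$. We are given $0<\psi\le\psi_d$; the Gaussian shows that $\psi<1$. Put
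$$Q=\frac{d\kappa}{\varepsilon\psi},\qquad \Lambda=\lceil C_0\log Q\rceil,$$
where $C_0$ is a large absolute constant, chosen last.

A quantity is **moderate** if it is at most $(Q\Lambda)^C$, and **negligible** if it is at most $(Q\Lambda)^Ce^{-\Lambda/C}$. Here $C$ is an absolute constant that does not depend on $C_0$. We write $a\approx b$ if the norm of $a-b$ is negligible. Moderate multiples and square roots of negligible quantities are negligible. Increasing $C_0$ makes a negligible quantity uniformly as small as we wish.

### 2.1 Log-concave distributions

**Fact 2.1.** *Let $X\in\mathbb R^d$ be log-concave, with mean $\mu$ and covariance $\Sigma\succ0$.*

1. *For Lipschitz $v$, we have $\operatorname{Var}v(X)\le4\psi^{-2}\|\Sigma\|\,\mathbb E|\nabla v(X)|^2$.*
2. *If $X\in K$ almost surely, then $K$ contains every $x$ with $|x-\mu|_\Sigma\le1$.*
3. *We have $\Pr[\,|X|>t(\mathbb E|X|^2)^{1/2}]\le e^{1-t}$. In particular, $\mathbb E\,\ell(X)^4\le C(\mathbb E\,\ell(X)^2)^2$ for affine $\ell$.*
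4. *Let $X$ be isotropic and $N=d\Lambda^3$. Except with negligible probability, the average of $N$ independent copies of $(1,X)(1,X)^\top$ is within $1/100$ of the identity.*

Part 1 is Cheeger's inequality [Che70]. For part 2, a nonnegative log-concave variable has standard deviation at most its mean [KPB61]; apply this to the affine functions that are nonnegative on $K$. Part 3 is [LV07, Lemma 5.17].

For part 4, discard the samples of norm above $\Lambda\sqrt d$. By part 3, this changes the average with negligible probability and changes its expectation negligibly. The matrix Bernstein inequality [Tro12] then bounds the failure probability by $2(d+1)e^{-\Omega(N/(d\Lambda^2))}$.

### 2.2 The annealing laws

For $\lambda>0$, with $\lambda$ and $1/\lambda$ moderate, define
$$V(x)=\lambda\|x\|_1,\qquad Z(\lambda)=\int_Ke^{-V},\qquad \nu_\lambda=e^{-V}\mathbf 1_K/Z(\lambda).$$
Call $\nu=\nu_\lambda$ and $\nu'=\nu_{\lambda'}$ **neighbors** if $|\lambda-\lambda'|\le\min(\lambda,\lambda')/(2\Lambda\sqrt d)$. In that case, let $\rho=\nu'/\nu$ on $K$.

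**Lemma 2.2** (cf. [LV06]). *The function $\lambda^dZ(\lambda)$ is nondecreasing, $\mathbb E_\nu V\le d$, and $\mathbb E_\nu V^2\le2d^2$. If $\nu,\nu'$ are neighbors, then:*

1. *$\mathbb E_\nu(\rho-1)^2=O(\Lambda^{-2})$, and hence $\langle\nu|\nu'\rangle\ge1/2$;*
2. *the event $|\log\rho|>1/10$ has negligible probability under both laws.*

*Proof.* The function $\lambda^dZ(\lambda)=\int_{\lambda K}e^{-\|y\|_1}dy$ is nondecreasing. It is log-concave by Prékopa's theorem [Pré73], since $\{(\lambda,y):y\in\lambda K\}$ is convex. Thus $F=\log Z$ satisfies
$$\mathbb E_\nu V=-\lambda F'(\lambda)\le d,\qquad \operatorname{Var}_\nu V=\lambda^2F''(\lambda)\le d.$$
So the remainder $D(s)=F(\lambda+s)-F(\lambda)-sF'(\lambda)$ lies in $[0,2ds^2/\lambda^2]$ for $|s|\le\lambda/2$. With $\Delta=\lambda'-\lambda$, every integer $k$ with $|k|\le\Lambda$ satisfies
$$\log\mathbb E_\nu\rho^k=D(k\Delta)-kD(\Delta)\le4k^2d\Delta^2/\lambda^2\le k^2/\Lambda^2.$$
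Taking $k=2$ gives part 1, since $2-2\langle\nu|\nu'\rangle=\mathbb E_\nu(\sqrt\rho-1)^2\le\mathbb E_\nu(\rho-1)^2$. Taking $k=\pm\Lambda$ and using Markov's inequality gives part 2 under $\nu$. The case of $\nu'$ is symmetric. ∎

### 2.3 Computational model

Divide $\mathbb R^d$ into cubic cells of side $2^{-\Lambda}$. The normalized indicators of the cells in the box $[-2^\Lambda,2^\Lambda]^d$ are the basis states of a register of $O(d\Lambda)$ qubits. The register is thus a subspace $\mathcal H\subset L^2(\mathbb R^d)$, and we write $I_{\mathcal H}$ for the projector onto it. For a function $a$, let $\tilde a(x)$ be its value at the center of the cell containing $x$.

The **block** of a circuit is the contraction obtained by starting its ancillas in $|0\rangle$ and projecting them onto $|0\rangle$ at the end. Inputs and outputs may have different sizes. We extend a block by zero to all of $L^2$, and say that the circuit **implements** $M$ if its block is $\approx M$.

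We use the standard closure rules [GSLW19]. Products, tensor products, adjoints and signed convex combinations of blocks are blocks. So is multiplication by a computable function of the basis state with modulus at most $1$. If $B$ is a block, so is $I-B^*B$: run the circuit, project away the part where its ancillas are zero, and run its inverse.

**Fact 2.3** (Singular vector transformation). *Let $M$ be a contraction of finite rank whose nonzero singular values are at least $\delta$, with $1/\delta$ moderate. Let $\operatorname{pol}(M)$ be obtained by replacing these values by $1$. Given a circuit that implements $M$, we can implement $\operatorname{pol}(M)$ with $O(\Lambda/\delta)$ calls to it and its inverse. The construction depends only on $\delta$ and $\Lambda$.*

This is [GSLW19, Theorem 26]. It transforms the singular values of the block $B$ by an odd polynomial of degree $n=O(\Lambda/\delta)$ that is within $e^{-\Lambda}$ of $1$ on $[\delta,1]$. Replacing $B$ by $M$ changes the result by at most $4n\|B-M\|^{1/2}$ [GSLW19, Lemma 22]. We nest this fact only three levels deep.

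**Lemma 2.4** (Discretization).

1. *Let $p\propto e^{-f}$, where the Lipschitz constant of $f$ and $\mathbb E_p|X|^2$ are moderate. Then $I_{\mathcal H}|p\rangle\approx|p\rangle$ and $\tilde{\mathbf 1}_K|p\rangle\approx\mathbf 1_K|p\rangle$.*
2. *Let $\gamma$ be the density of $N(0,\Gamma)$, with $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ moderate. Define the isometry*
$$(J\phi)(x,y)=\phi(x)\sqrt{\gamma(y-x)}.$$
*Given $\Gamma$, we can implement $JI_{\mathcal H}$ without queries, using output registers that cover a box twice as wide.*

*Proof.* (1) On each cell, $p$ varies by a factor $\approx1$. Its mass outside the box is negligible by Markov's inequality. This gives the first claim.

The cells that meet $\partial K$ lie between $(1-\eta)K$ and $(1+\eta)K$, where $\eta=2^{-\Lambda}\sqrt d$. The dilation from the first body onto the second moves points negligibly and has Jacobian $\approx1$. So these cells have negligible mass, which gives the second claim.

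(2) Prepare the coordinates of $y$ one at a time. Each has a Gaussian conditional law, which we compute from the cell centers of $x$ and the earlier coordinates, and discretize. A state of one coordinate takes $2^{O(\Lambda)}$ gates to prepare. The conditional variances, their inverses and the regression coefficients are moderate. Hence each conditional law changes negligibly in total variation. The prepared state is therefore $\approx\sqrt{\gamma(\cdot-x)}$ uniformly for $x$ in the original box, and this bounds the operator norm of the error. ∎

## 3 Stationary-state projectors from the Poincaré inequality

In this section, $\gamma$ is the density of $N(0,\Gamma)$, and $p\propto e^{-f}$ is a probability density on $\mathbb R^d$. We assume that $f$ is convex and that, for some $\sigma\ge1$,
$$|f(x)-f(y)|\le|x-y|_\Gamma/\Lambda,\qquad \operatorname{Cov}(p)\preceq\sigma^2\Gamma.\tag{1}$$
Let $S$ exchange the variables $x$ and $y$, and define
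$$L=J-wSJ,\qquad w(x,y)=e^{(f(y)-f(x))/2}.$$
Since $\gamma$ is even and $w(x,y)\sqrt{p(y)}=\sqrt{p(x)}$,
$$L(u\sqrt p)(x,y)=\big(u(x)-u(y)\big)\sqrt{p(x)\gamma(y-x)}.\tag{2}$$
In the next two proofs we change variables linearly so that $\Gamma=I$, and $G$ denotes a standard Gaussian vector.

### 3.1 The difference operator is bounded and has a gap

**Lemma 3.1.** *We have $\|L\|\le3$ and $L\approx J-\min(w,2)\,SJ$.*

*Proof.* For any function $b(x,y)$,
$$\|b\,SJ\phi\|^2=\int|\phi(y)|^2\,\mathbb E|b(y+G,y)|^2\,dy.$$
Fix $y$ and a subgradient $a$ of $f$ at $y$, so that $|a|\le1/\Lambda$. Convexity gives $w(y+G,y)^2\le e^{-\langle a,G\rangle}$. Therefore
$$\mathbb E\,w(y+G,y)^{2t}\le e^{t^2/(2\Lambda^2)}\qquad(t\ge0).$$
Taking $t=1$ gives $\|wSJ\|\le2$. Taking $t=\Lambda$ and using $(w-2)_+^2\le4(w/2)^{2\Lambda}$ gives $\|(w-2)_+SJ\|^2\le4e^{1/2}4^{-\Lambda}$. ∎

**Lemma 3.2.** *We have $L|p\rangle=0$, and $\|L\phi\|\ge\frac{\psi}{3\sigma}\|\phi\|$ for all $\phi\perp|p\rangle$.*

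*Proof.* The first claim follows from (2). For the second, write $\phi=u\sqrt p$. It suffices to show that $(\operatorname{Var}_pu)^{1/2}\le(3\sigma/\psi)\|L\phi\|$ for all $u\in L^2(p)$. Since $L$ is real and bounded, we may take $u$ real and bounded. Put
$$v(x)=\mathbb E\,u(x+G),\qquad \mathcal E(x)=\mathbb E\big(u(x+G)-u(x)\big)^2.$$
By (2), $\mathbb E_p\mathcal E=\|L\phi\|^2$. By Jensen's inequality, $(v-u)^2\le\mathcal E$. Moreover,
$$\nabla v(x)=\mathbb E\big[\big(u(x+G)-u(x)\big)G\big].$$
Cauchy–Schwarz in the direction of $\nabla v(x)$ gives $|\nabla v|^2\le\mathcal E$. Now Fact 2.1(1) yields
$$(\operatorname{Var}_pu)^{1/2}\le\big(\mathbb E_p(u-v)^2\big)^{1/2}+(\operatorname{Var}_pv)^{1/2}\le\Big(1+\frac{2\sigma}{\psi}\Big)\|L\phi\|.\qquad∎$$

### 3.2 The projector circuit

**Theorem 3.3.** *Suppose in addition that $\sigma$, $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and $\mathbb E_p|X|^2$ are moderate. Then $\Pi_p$ can be implemented with $O(\Lambda\sigma/\psi)$ evaluations of $f$, each made at a cell center with negligible error.*

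*Proof.* The function $b=\min(w,2)/2$ takes values in $[0,1]$ and has moderate Lipschitz constant, so $\tilde b\approx b$ uniformly. By Lemma 3.1, $L/3\approx\frac13J-\frac23\tilde b\,SJ$. By Lemma 2.4(2), we can therefore implement $LI_{\mathcal H}/3$ with $O(1)$ evaluations of $f$.

Let $\phi_0$ be the normalization of $I_{\mathcal H}|p\rangle$, and let $P=I_{\mathcal H}-|\phi_0\rangle\langle\phi_0|$. Lemma 2.4(1) gives $\phi_0\approx|p\rangle$, so $L\phi_0\approx0$. Hence the same circuit implements $M=LP/3$.

The range of $P$ is orthogonal to $|p\rangle$. By Lemma 3.2, $M$ is injective on this range and its nonzero singular values are at least $\psi/(9\sigma)$. Fact 2.3 implements $\operatorname{pol}(M)$, and
$$I_{\mathcal H}-\operatorname{pol}(M)^*\operatorname{pol}(M)=I_{\mathcal H}-P\approx\Pi_p.\qquad∎$$

## 4 Quantum product estimator

Let $\nu=\nu_\lambda$ and $\nu'=\nu_{\lambda'}$ be neighbors. Put
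$$W(x)=(\lambda-\lambda')\|x\|_1,\qquad \zeta=Z(\lambda')/Z(\lambda),$$
so that $e^W=\zeta\rho$ on $K$.

### 4.1 A bounded estimator for a phase

Let $\operatorname{clip}(t)$ be the point of $[-\frac12,\frac12]$ nearest to $t$. For $0\le\tau\le1$, define
$$\Phi(x_0,\dots,x_\Lambda)=e^{i\tau W(x_0)}\sum_{k=0}^{\Lambda}\binom{i\tau}{k}\prod_{l=1}^{k}\operatorname{clip}\big(e^{W(x_l)-W(x_0)}-1\big).$$

**Lemma 4.1.** *We have $|\Phi|\le2$, and $\Phi$ has moderate Lipschitz constant. For independent samples $x_0,\dots,x_\Lambda$ from $\nu$, we have $\mathbb E\Phi\approx\zeta^{i\tau}$.*

*Proof.* Note that $|\binom{i\tau}{k}|=\prod_{l<k}\frac{|i\tau-l|}{l+1}\le1$, and that $\operatorname{clip}(e^t-1)$ is $\frac32$-Lipschitz in $t$. This gives the first two claims.

Let $\Omega=\{x\in K:|\log\rho(x)|\le1/10\}$. By Lemma 2.2, it suffices to estimate $\mathbb E[\Phi\mid x_0]$ for $x_0\in\Omega$. Put
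$$z=\mathbb E_{x\sim\nu}\operatorname{clip}\big(\rho(x)/\rho(x_0)-1\big).$$
Clipping has no effect when $x\in\Omega$. Otherwise it changes its argument by at most $2\rho(x)+1$. Since $\mathbb E_\nu\rho=1$,
$$|1+z-1/\rho(x_0)|\le2\nu'(\Omega^c)+\nu(\Omega^c)\approx0.$$
By independence, and since $|z|\le1/2$,
$$\mathbb E[\Phi\mid x_0]=e^{i\tau W(x_0)}\sum_{k=0}^\Lambda\binom{i\tau}{k}z^k\approx e^{i\tau W(x_0)}(1+z)^{i\tau}\approx\Big(\frac{e^{W(x_0)}}{\rho(x_0)}\Big)^{i\tau}=\zeta^{i\tau}.\qquad∎$$

### 4.2 Conversions and phases

**Lemma 4.2.** *Suppose that $\Pi_\nu$ and $\Pi_{\nu'}$ can each be implemented with $q$ queries. Then we can implement:*

1. *the conversion $|\nu'\rangle\langle\nu|$, with $O(\Lambda q)$ queries;*
2. *the operator $\zeta^{i\tau}\,\Pi_\nu^{\otimes(\Lambda+1)}$, with $O(\Lambda^2q)$ queries, where $\tau\in[0,1]$ is read from a control register.*

*Proof.* (1) We have $\Pi_{\nu'}\Pi_\nu=\langle\nu'|\nu\rangle\,|\nu'\rangle\langle\nu|$, and the overlap is real and at least $1/2$. Apply Fact 2.3.

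(2) Put $P=\Pi_\nu^{\otimes(\Lambda+1)}$. By Lemma 4.1,
$$P\,(\tilde\Phi/2)\,P\approx P\,(\Phi/2)\,P=\tfrac12(\mathbb E\Phi)P\approx\tfrac12\zeta^{i\tau}P.$$
Apply Fact 2.3 with $\delta=1/2$. Only $\Phi$ depends on $\tau$, and the errors are uniform in $\tau$. ∎

## 5 Lipschitz extension and coherent preconditioning

Fix $\nu=\nu_\lambda$, with mean $\mu$ and covariance $\Sigma$.

### 5.1 Extending the density beyond the body

For an interior point $c$ of $K$, define
$$g(x)=\inf\{t>0:x\in c+t(K-c)\},\qquad f=V+10d\,(g-1)_+,\qquad p\propto e^{-f}.\tag{3}$$
The function $f$ is convex, and $p$ conditioned on $K$ is $\nu$.

**Lemma 5.1.** *If $V(c)\le2d$, then $p(K)\ge1/2$ and*
$$\mathbb E_p(X-c)(X-c)^\top\preceq2\,\mathbb E_\nu(X-c)(X-c)^\top.$$

*Proof.* Let $h(x)$ be either $1$ or $\langle u,x-c\rangle^2$, for a vector $u$. For $s\ge0$, the map $x=c+(1+s)(z-c)$ takes $K$ onto $\{g\le1+s\}$. By convexity,
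$$V(x)\ge(1+s)V(z)-sV(c)\ge V(z)-2ds.$$
Therefore
$$\int_{g\le1+s}h\,e^{-V}\le(1+s)^{d+2}e^{2ds}\int_Kh\,e^{-V}\le e^{5ds}\int_Kh\,e^{-V}.$$
Now use the identity $e^{-10d(g-1)_+}=\int_0^\infty10d\,e^{-10ds}\,\mathbf 1_{g\le1+s}\,ds$. It gives $\int h\,e^{-f}\le2\int_Kh\,e^{-V}$. Together with $\int e^{-f}\ge Z(\lambda)$, this proves both claims. ∎

**Corollary 5.2.** *The norms of $\Sigma$ and $\Sigma^{-1}$ are moderate, and $I_{\mathcal H}|\nu\rangle\approx|\nu\rangle$.*

*Proof.* Clearly $\Sigma\preceq\kappa^2I$. Take $c=0$ in (3), so that $f$ has Lipschitz constant at most $\ell=\lambda\sqrt d+10d$. Every one-dimensional marginal density of $p$ then has an $\ell$-Lipschitz logarithm, and so is at most $\ell/2$. Since $\nu\le2p$, the marginal densities of $\nu$ are at most $\ell$. Their variances are therefore at least $1/(12\ell^2)$.

Finally, Lemma 2.4(1) gives $|\nu\rangle=p(K)^{-1/2}\mathbf 1_K|p\rangle\approx p(K)^{-1/2}\tilde{\mathbf 1}_KI_{\mathcal H}|p\rangle\in\mathcal H$. ∎

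### 5.2 The cost of a qsample projector

Call a pair $(c,A)$ **accurate for $\nu$** if $|c-\mu|_\Sigma\le1/4$ and $\Sigma/2\preceq A\preceq2\Sigma$.

**Theorem 5.3.** *There is a circuit with a read-only input $(c,A)$ that makes $O(\Lambda^4d/\psi)$ membership queries, and that implements $\Pi_\nu$ whenever $(c,A)$ is accurate for $\nu$.*

*Proof.* Let $(c,A)$ be accurate, and define $g,f,p$ by (3). We check the hypotheses of Theorem 3.3.

*Lipschitz constant.* For $s\in\{\pm1\}^d$, Lemma 2.2 gives $\lambda^2s^\top\Sigma s\le\mathbb E_\nu V^2\le2d^2$. Hence, for every $v$,
$$V(v)=\lambda\max_s\langle s,v\rangle\le\sqrt2\,d\,|v|_\Sigma.$$
In particular, $V(c)\le V(\mu)+V(c-\mu)\le2d$. By Fact 2.1(2), $K$ contains $\{x:|x-c|_\Sigma\le3/4\}$, so $g$ is $\frac43$-Lipschitz for $|\cdot|_\Sigma$. Thus $f$ is $15d$-Lipschitz for $|\cdot|_\Sigma$.

*Covariance.* Lemma 5.1 gives
$$\operatorname{Cov}(p)\preceq2\Sigma+2(\mu-c)(\mu-c)^\top\preceq5A.$$
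So (1) holds with $\Gamma=A/(30d\Lambda)^2$ and $\sigma=90d\Lambda$. The norms of $\Gamma^{\pm1}$ are moderate by Corollary 5.2, and $\mathbb E_p|X|^2$ is moderate by Lemma 5.1.

*Evaluating $f$.* We need only $\max(g,1)$, which is below $4^\Lambda$ on the enlarged box. Bisect over $t\in[1,4^\Lambda]$, each time querying a dyadic point within $8^{-\Lambda}$ of $c+(x-c)/t$. The Euclidean Lipschitz constant of $g$ is moderate. So the answer tells us whether $g(x)\le t$, unless $g(x)\approx t$. Hence $O(\Lambda)$ queries evaluate $f$ with negligible error.

Theorem 3.3 now implements $\Pi_p$ with $O(\Lambda^3d/\psi)$ queries. By Lemma 2.4(1),
$$\tilde{\mathbf 1}_K\Pi_p\tilde{\mathbf 1}_K\approx\mathbf 1_K\Pi_p\mathbf 1_K=p(K)\,\Pi_\nu.$$
Since $p(K)\ge1/2$, one more use of Fact 2.3 implements $\Pi_\nu$.

The pair $(c,A)$ enters only through reversible arithmetic, which we run with fixed word lengths and a default value for undefined results. The circuit is therefore defined, with the same number of queries, for every input. ∎

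### 5.3 Coherent covariance estimation

The circuit just built depends on $(c,A)$, but the operator it implements does not. As observed in [Zha26a], such a circuit can read its input from unmeasured qsamples. Recall that $N=d\Lambda^3$.

**Lemma 5.4.** *Let $\nu,\nu'$ be neighbors and let $M$ be a contraction. Suppose a circuit with a read-only input $(c,A)$ implements $M$ whenever $(c,A)$ is accurate for both laws. Then there is a circuit with the same number of queries whose block $\mathbf B$ satisfies*
$$\mathbf B\big(|\nu\rangle^{\otimes N}\otimes\xi\big)\approx|\nu\rangle^{\otimes N}\otimes M\xi$$
*for every unit vector $\xi$, which may include other registers.*

*Proof.* Let $z$ be the tuple of cells in the first $N$ registers. Compute the empirical mean $c$ and covariance $A$ of their centers, run the given circuit, and uncompute $(c,A)$. The block is $\mathbf B=\sum_z|z\rangle\langle z|\otimes B_z$, where $B_z$ is the block of the given circuit on this input. Call $z$ *good* if $(c,A)$ is accurate for both laws.

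We claim that the cells of $N$ independent samples from $\nu$ are good except with negligible probability. Use affine coordinates in which $\nu$ is isotropic. By Corollary 5.2, rounding to cell centers moves the samples negligibly. So by Fact 2.1(4), except with negligible probability, the empirical average of $(1,X)(1,X)^\top$ is within $1/50$ of the identity.

The same bound holds for $\mathbb E_{\nu'}(1,X)(1,X)^\top$. Indeed, for affine $\ell$ with $\mathbb E_\nu\ell^2=1$, Lemma 2.2 and Fact 2.1(3) give
$$|\mathbb E_{\nu'}\ell^2-1|\le\big(\mathbb E_\nu(\rho-1)^2\,\mathbb E_\nu\ell^4\big)^{1/2}=O(1/\Lambda).$$
Thus $c$ and the mean of $\nu'$ have norm at most $1/50$, while $A$ and the covariance of $\nu'$ are within $1/40$ of the identity. This proves the claim.

By Corollary 5.2, $|\nu\rangle^{\otimes N}\approx(I_{\mathcal H}|\nu\rangle)^{\otimes N}=\sum_za_z|z\rangle$. By Cauchy–Schwarz, $a_z^2$ is at most the probability of $z$. The squared error on this vector is
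$$\sum_za_z^2\,\|(B_z-M)\xi\|^2\le\max_{z\text{ good}}\|B_z-M\|^2+4\Pr[z\text{ is not good}]\approx0.\qquad∎$$

## 6 Quantum volume estimation by cooling

**Theorem 6.1** (Main theorem). *Let $K\subset\mathbb R^d$ be a convex body with a quantum membership oracle. Suppose we are given rational $x_0,r,R,\psi,\varepsilon$ with*
$$B(x_0,r)\subseteq K\subseteq B(x_0,R),\qquad0<\psi\le\psi_d,\qquad0<\varepsilon<1/2.$$
*Then a quantum algorithm on finitely many qubits returns, with probability at least $2/3$, a number between $(1-\varepsilon)\operatorname{vol}(K)$ and $(1+\varepsilon)\operatorname{vol}(K)$. Every run makes*
$$O\Big(\Big(\frac{d^{5/2}}{\psi}+\frac{d^{3/2}}{\psi\varepsilon}\Big)\log^{10}\frac{dR}{r\varepsilon\psi}\Big)$$
*queries. The number of other operations is polynomial in $d$, $R/r$, $1/\psi$, $1/\varepsilon$ and the input length.*

Zhang assumes $\psi\le\psi_{d+1}$. This implies our hypothesis, because taking a product with a Gaussian cannot increase the Cheeger constant.

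### 6.1 The cooling schedule

Set
$$\lambda_0=d\Lambda,\qquad\lambda_{j+1}=\Big(1-\frac1{4\Lambda\lceil\sqrt d\rceil}\Big)\lambda_j,$$
and stop at the first $m$ with $\lambda_m\le\varepsilon/(8d\kappa)$. Then $m=O(\Lambda^2\sqrt d)$. Write $\nu_j=\nu_{\lambda_j}$ and $Z_j=Z(\lambda_j)$. Consecutive laws are neighbors.

Under the product density $(\lambda_0/2)^de^{-\lambda_0\|x\|_1}$, each coordinate exceeds $1/d$ in absolute value with probability $e^{-\Lambda}$. So this density has negligible mass outside $K$. By Lemma 2.4(1), $|\nu_0\rangle$ is $\approx$ a product of one-coordinate states that we can prepare without queries. At the other end, $\lambda_m\|x\|_1\le\varepsilon/8$ on $K$. Hence
$$(\lambda_0/2)^dZ_0\approx1,\qquad e^{-\varepsilon/8}\operatorname{vol}(K)\le Z_m\le\operatorname{vol}(K).\tag{4}$$
It remains to estimate
$$\omega=\frac8\varepsilon\log\frac{Z_m}{Z_0}.$$
By Lemma 2.2, $0\le\omega\le(8d/\varepsilon)\log(\lambda_0/\lambda_m)$. Let $T$ be the least power of two that exceeds this upper bound by at least $2$. Put
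$$n=\lceil16\pi/\varepsilon\rceil,\qquad\tau_k=\frac{16\pi k}{\varepsilon nT}\in[0,1]\quad(0\le k<T).$$

### 6.2 The volume estimation algorithm

Each operation in step 2 is built from Lemma 4.2 and Theorem 5.3. It acts on one bank of registers, and reads $(c,A)$ from the other bank as in Lemma 5.4. Each uses fresh ancillas.

1. Prepare a register $\mathsf F$ in the state $T^{-1/2}\sum_{k<T}|k\rangle$. Prepare two banks $\mathsf B_1,\mathsf B_2$, each holding $N$ copies of $|\nu_0\rangle$.
2. For $j=0,\dots,m-1$:
   - (a) Controlled on $k$, apply $(Z_{j+1}/Z_j)^{i\tau_k}\,\Pi_{\nu_j}^{\otimes(\Lambda+1)}$ to the first $\Lambda+1$ registers of $\mathsf B_2$. Do this $n$ times.
   - (b) Apply $|\nu_{j+1}\rangle\langle\nu_j|$ to each register of $\mathsf B_2$.
   - (c) Apply $|\nu_{j+1}\rangle\langle\nu_j|$ to each register of $\mathsf B_1$.
3. Apply the inverse Fourier transform to $\mathsf F$ and measure it, obtaining $\hat k$. Output $\widehat V=(2/\lambda_0)^de^{\varepsilon\hat k/8}$, multiplied by the known factor that undoes the initial scaling.

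### 6.3 Proof of the main theorem

**Query complexity.** The circuit is fixed in advance. By Lemma 4.2 and Theorem 5.3, it makes
$$O\Big(m\,(n\Lambda^2+N\Lambda)\,\frac{\Lambda^4d}{\psi}\Big)=O\Big(\frac{\Lambda^{10}d^{5/2}}{\psi}+\frac{\Lambda^8d^{3/2}}{\psi\varepsilon}\Big)$$
queries. The rest consists of reversible arithmetic, one-coordinate state preparations of size $2^{O(\Lambda)}=Q^{O(1)}$, and the rotations in Fact 2.3, whose angles can be computed in polynomial time [Haa19]. Compiling into a fixed gate set with total error $1/100$ has polynomial cost [DN06].

**Estimation error and success probability.** Consider first the ideal run, in which the operators in step 2 are applied exactly. Before each operation, the bank being read is in the state $|\nu_j\rangle^{\otimes N}$ or $|\nu_{j+1}\rangle^{\otimes N}$, unentangled with the other registers. The phases multiply to $(Z_m/Z_0)^{in\tau_k}=e^{2\pi ik\omega/T}$. So the ideal state after step 2 is
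$$\frac1{\sqrt T}\sum_{k<T}e^{2\pi ik\omega/T}|k\rangle\otimes|\nu_m\rangle^{\otimes2N}.\tag{5}$$

In the actual run, the component with all ancillas zero evolves by the product of the blocks. Each block is a contraction. By Lemma 5.4, it maps the ideal state before the operation to within negligible distance of the ideal state after it. The number of operations, $m(n+2N)$, is moderate. By the triangle inequality, this component ends up negligibly close to the unit vector (5), and so the remaining component is negligible.

On the state (5), phase estimation gives $|\hat k-\omega|\le1$ with probability at least $8/\pi^2$ [BHMT02, Theorem 11]. For large $C_0$, the compiled circuit achieves this with probability at least $8/\pi^2-1/50>2/3$. In that case, (4) shows that $\log\widehat V$ differs from the logarithm of the volume by at most $\varepsilon/4$ plus a negligible amount. After rounding the output, the difference is at most $\varepsilon/2$. Since $1-\varepsilon\le e^{-\varepsilon/2}$ and $e^{\varepsilon/2}\le1+\varepsilon$, this proves Theorem 6.1. ∎
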